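# Mirror Descent Stochastic Approximation with the Variance in Place of the Second Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bound of the Robust Mirror Descent Stochastic Approximation (SA) method is proportional to the root mean square of the stochastic subgradient, however small the noise is. We show that for nonsmooth convex problems this quantity can be replaced by the standard deviation of the noise, without giving up the low cost of SA. The new method works with any norm and distance generating function and assumes only finite variance. It stores a fixed number of vectors and computes at most one prox-mapping per step. After $N$ steps in dimension $n$, the Lipschitz constant enters the error only through a term of order $\sqrt n\,N^{-1}\ln N$. The method chooses between a subgradient step and an averaging step by tossing a biased coin. An entropy inequality then bounds the total discretization error.

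**Key words:** stochastic approximation, mirror descent, nonsmooth convex optimization, complexity, linear memory, entropy

## 1 Introduction

We study the convex stochastic program

$$\min_{x\in X}\big\{f(x):=\mathbb E[F(x,\xi)]\big\},\tag{1.1}$$

where $X\subset\mathbb R^n$ is convex and compact, and $f$ is convex and continuous on $X$. Let $\bar x$ be a minimizer and $f_*=f(\bar x)$. Access to the problem is as follows.

**(A1)** Independent copies of $\xi$ can be drawn.

**(A2)** Given $x\in X$ and $\xi$, an oracle returns a vector $\mathsf G(x,\xi)$, Borel in $(x,\xi)$, whose mean $\mathsf g(x)$ is a subgradient of $f$ at $x$.

We use no function values, and each copy of $\xi$ is used once. Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, put $\Delta(x,\xi)=\mathsf G(x,\xi)-\mathsf g(x)$, and suppose that

$$\|\mathsf g(x)\|_*\le L,\qquad \mathbb E\|\Delta(x,\xi)\|_*^2\le\sigma^2,\qquad x\in X.\tag{1.2}$$

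The central result of Juditsky, Lan, Nemirovski and Shapiro [10, (2.41)] is that $N$ steps of Mirror Descent SA give expected error at most

$$M_*D\sqrt{2/N},\qquad M_*^2=\sup_{x\in X}\mathbb E\|\mathsf G(x,\xi)\|_*^2.\tag{1.3}$$

Here $D$ measures the size of $X$ (see Section 2.1). With the best constants in (1.2), $M_*$ is of order $L+\sigma$. Thus (1.3) stops improving once the noise falls below the Lipschitz constant, although the statistical lower bound is only of order $\sigma D/\sqrt N$ [1, 15].

For smooth objectives Lan [11] obtained a leading term that depends on $\sigma$ alone. For nonsmooth objectives his bound retains $LD/\sqrt N$. The same is true of randomized smoothing [6], when $N$ counts oracle calls, and of the recent refined bounds for heavy-tailed noise [12, 18].

Cutting plane methods with minibatches [8, 9] remove this term, but multiply the noise term by a power of $n$. The closest work is by Marsden, O'Carroll, Sidford and Zhang [13]. In the Euclidean setting they reach accuracy $\varepsilon$ with $\tilde O(n\sigma^2D^2/\varepsilon^2+n)$ calls under (1.2), and with $\tilde O(\sigma^2D^2/\varepsilon^2+n)$ calls for isotropic light-tailed noise. These methods store at least of order $n^2$ numbers, so the main attraction of SA is lost. The role of memory in first-order optimization was raised in [17]. For feasibility problems with a separation oracle, Blanchard [4] showed that the $\varepsilon^{-2}$ complexity of gradient descent is essentially unimprovable with nearly linear memory.

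We construct a method with the storage and cost per step of Mirror Descent SA whose expected error, under (1.2) alone, is at most

$$O(1)\,D\left[\frac{\sigma}{\sqrt N}+\frac{L\sqrt n\,\ln(4N)}{N}+\sigma\Big(\frac{n\ln(4N)}{N}\Big)^{3/4}\right].\tag{1.4}$$

The leading term contains no Lipschitz constant, no logarithm and no dimension factor beyond $D$. The other two terms are $o(N^{-1/2})$. The last one improves when the noise has more moments or is spread over many directions.

Several ingredients are borrowed:

- The two elementary steps are those of the double averaging method of Nesterov and Shikhman [16].
- Exponentially distributed steplengths were used by Zhang and Cutkosky [19] to express a change of a nonsmooth function through one gradient.
- Switching governed by a directional derivative, or by an unbiased estimate of it, comes from piecewise deterministic samplers [3, 5]. A similar coin drives the self-balancing walk of [2].
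- Comparison of a process with a backward process is familiar from annealed importance sampling [14].

Our contribution is a switching scheme for (1.1), and an analysis of it, that accommodate general oracle noise and an arbitrary proximal geometry.

Section 2 presents the method and its efficiency estimate. Section 3 gives a confidence bound. The three lemmas behind the estimate are proved in the Appendix. We write $O(1)$ for absolute constants, $\tilde O$ for bounds up to logarithmic factors, $u_+=\max\{u,0\}$, and $\operatorname{clip}(u)$ for the point of $[-\frac12,\frac12]$ nearest to $u$.

## 2 Stochastic Approximation with Random Switching

### 2.1 Proximal setup

We may assume that $X$ has nonempty interior. Otherwise we work in its affine hull and restrict subgradients to the parallel subspace, which does not increase their dual norms.

As in [10], let $\omega$ be a distance generating function on $X$. In particular, it is continuous and strongly convex with modulus $\alpha$ with respect to $\|\cdot\|$. Put

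$$D^2=\alpha^{-1}\big[\max_X\omega-\min_X\omega\big],\qquad W(p)=\max_{u\in X}\big\{p^Tu-\omega(u)/\alpha\big\},$$

and let $z(p)$ be the maximizer. In the notation of [10], $D=D_{\omega,X}/\sqrt\alpha$, and computing $z(p)$ amounts to one prox-mapping. Strong convexity gives the standard relations

$$\nabla W=z,\qquad \|z(p)-z(p')\|\le\|p-p'\|_*,\qquad \|u-v\|\le3D\ \ (u,v\in X).\tag{2.1}$$

Let $q\ge2$ and $\nu$ satisfy

$$\big(\mathbb E|\Delta(x,\xi)^T(u-v)|^q\big)^{1/q}\le\nu,\qquad x,u,v\in X.\tag{2.2}$$

This is no additional restriction: by (1.2) and (2.1), one can always take $q=2$ and $\nu=3\sigma D$.

### 2.2 Switching SA algorithm

Fix the number $N$ of steps and set

$$\Lambda=\ln(4N),\qquad \theta=\frac{D^2}{n\Lambda},\qquad 
\gamma=\min\left\{\frac{D}{\sigma\sqrt N},\ \frac{D}{32L\sqrt n\,\Lambda},\ \frac{\theta}{8\nu}\Big(\frac{n\Lambda}{N}\Big)^{\frac1{2q}}\right\}.\tag{2.3}$$

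We take $L>0$ and read a fraction with zero denominator as $+\infty$.

The state of the method is $s_t=(x_t,p_t)\in S:=X\times\mathbb R^n$. Draw $s_1$ uniformly from $X\times\{p:\|p\|_*\le D\}$. Step $t=1,\dots,N$ uses fresh independent copies $\xi_t',\xi_t$ of $\xi$ and an independent exponential variable $\zeta_t$ with mean 1.

1. Compute $z_t=z(p_t)$ and
$$\hat a_t=\operatorname{clip}\Big(\frac\gamma\theta\,\mathsf G(x_t,\xi_t')^T(z_t-x_t)\Big).$$
With a fresh coin, set $\chi_t=+1$ with probability $(1+\hat a_t)/2$, and $\chi_t=-1$ otherwise.

2. If $\chi_t=+1$, make a *subgradient step*:
$$x_{t+1}=x_t,\qquad p_{t+1}=p_t-\gamma\zeta_t\mathsf G(x_t,\xi_t).\tag{2.4}$$

3. If $\chi_t=-1$, make an *averaging step*:
$$x_{t+1}=z_t+e^{-4\zeta_t/t}(x_t-z_t),\qquad p_{t+1}=p_t.\tag{2.5}$$

The output is $x_{N+1}$. We call this procedure *Switching SA*. It favors moving towards $z_t$ when that appears to be a descent direction, and favors correcting $z_t$ otherwise. All iterates are feasible. A step takes at most two oracle calls, at most one prox-mapping and $O(n)$ further operations.

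**Theorem 2.1** *Suppose that* (A1), (A2), (1.2) *and* (2.2) *hold and that $N\ge n\Lambda$. Then the output of Switching SA satisfies*

$$\mathbb E\big[f(x_{N+1})-f_*\big]\le\epsilon_N:=39\,\frac{\sigma D}{\sqrt N}+768\,\frac{LD\sqrt n\,\Lambda}{N}+192\,\nu\Big(\frac{n\Lambda}{N}\Big)^{1-\frac1{2q}}.\tag{2.6}$$

When $N<n\Lambda$, the bound (1.3) is already smaller than $\epsilon_N$, since $M_*\le L+\sigma$. Hence accuracy $\epsilon_N$ is available at SA cost for every $N$. Taking $q=2$ gives (1.4).

### 2.3 Derivation of the efficiency estimate

For $s=(x,p)\in S$ define

$$a(s)=\frac\gamma\theta\,\mathsf g(x)^T(z(p)-x),\qquad \bar a(s)=\mathbb E[\hat a_t\mid s_t=s].$$

Given the history up to $s_t$, the variables $\chi_t,\zeta_t,\xi_t$ are independent, and

$$\operatorname{Prob}\{\chi_t=\pm1\mid s_t\}=\tfrac12\big(1\pm\bar a(s_t)\big)\in[\tfrac14,\tfrac34].\tag{2.7}$$

We measure progress by

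$$\mathcal E_t=\mathbb E\Big[\frac{\gamma(t-1)}4\big(f(x_t)-f_*\big)+U(p_t)\Big],\qquad U(p):=W(p)-p^T\bar x+\omega(\bar x)/\alpha\ge0.$$

**Lemma 2.1** *One has $\mathcal E_1\le\frac32D^2$ and*

$$\mathcal E_{t+1}\le\mathcal E_t-\theta\,\mathbb E[\chi_t\,a(s_{t+1})]+\tfrac34\gamma^2\sigma^2.\tag{2.8}$$

The middle term in (2.8) is the discretization error. Estimated one step at a time, it contributes $O(\gamma^2M_*^2)$ per step and leads back to (1.3). The next lemma bounds sums of such terms over the whole trajectory.

**Lemma 2.2** *For every Borel function $b:S\to[-\frac14,\frac14]$,*

$$-\sum_{t=1}^N\mathbb E[\chi_t\,b(s_{t+1})]\le4n\Lambda+\frac{16}{15}\sum_{t=1}^N\mathbb E\big[(\bar a(s_t)-b(s_t))^2\big].\tag{2.9}$$

We would like to take $b=a$, but $|a|$ can be as large as a multiple of $\sqrt n$. We therefore split $a$ into a bounded part and a remainder. Set $m=16\Lambda$ and

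$$\varphi(u)=\int_0^u\min\big\{1,e^{m(|v|-1/4)}\big\}\,dv,\qquad b(s)=a(s)-\varphi(a(s)),\qquad \varphi_t=\varphi(a(s_t)).\tag{2.10}$$

The function $u-\varphi(u)$ is odd, nondecreasing and bounded by $\frac14$ in absolute value, so Lemma 2.2 applies to this $b$. Where the remainder is appreciable, the bias of the coin produces a gain that pays for it.

**Lemma 2.3** *With the choice* (2.10), *for $t=1,\dots,N$,*

$$\mathbb E\Big[\frac{16}{15}\big(\bar a(s_t)-b(s_t)\big)^2-\chi_t\varphi_{t+1}\Big]\le\mathbb E[\varphi_{t+1}-\varphi_t]+\frac{3\gamma^2\sigma^2}{\theta}+\frac{n\Lambda}{16N}.\tag{2.11}$$

**Proof of Theorem 2.1.** By (2.1) and (2.3),

$$\theta|\varphi_t|\le\theta|a(s_t)|\le3\gamma LD\le\tfrac3{32}D^2.$$

Write $a(s_{t+1})=b(s_{t+1})+\varphi_{t+1}$, apply (2.9), and sum (2.11) over $t$. Since $\theta n\Lambda=D^2$, we get

$$-\theta\sum_{t=1}^N\mathbb E[\chi_t\,a(s_{t+1})]\le\Big(4+\frac3{16}+\frac1{16}\Big)D^2+3N\gamma^2\sigma^2.$$

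Lemma 2.1 now gives $\mathcal E_{N+1}\le6D^2+\frac{15}4N\gamma^2\sigma^2$. As $U\ge0$,

$$\mathbb E[f(x_{N+1})-f_*]\le\frac{24D^2}{\gamma N}+15\gamma\sigma^2.\tag{2.12}$$

The last term is at most $15\sigma D/\sqrt N$. Bounding $1/\gamma$ by the sum of the reciprocals of the three quantities in (2.3) yields (2.6). ∎

**Discussion.** Inequality (2.12) has the form of [10, (2.38)] with $\sigma^2$ in place of $M_*^2$. This permits stepsizes of order $D/(\sigma\sqrt N)$ even when $\sigma\ll L$.

The first term of (2.6) cannot be improved by more than an absolute factor, already for $n=1$ and $N\ge\sigma^2/L^2$ [1, 15]. Some dependence on $n$ in the second term is also necessary. On a Euclidean ball, an error of order $LD/\sqrt N$ is unavoidable while $N$ is below a small multiple of $n$, even for randomized methods with an exact oracle [7]. Our second term drops below that order once $N\gg n\Lambda^2$, which is the earliest possible point up to the factor $\Lambda^2$.

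We do not claim that the two lower order terms are optimal. The numerical constants are crude, and the method has not been tested numerically. The proof integrates $\mathsf g$ along segments to recover $f$, so it does not cover the saddle point problems of [10].

Exactly uniform initialization is inessential. Suppose that $\mathbb Ep_1=0$ and that the density of $s_1$ is at most $N^{cn}$ times the uniform density used above. Then the proof of Lemma 2.2 gives $(4+c)n\Lambda$ in place of $4n\Lambda$, and only the constants in (2.6) change. In the examples below, uniform distributions on inscribed Euclidean balls suffice.

**Example 2.1** Let $X$ be a Euclidean ball centered at the origin and $\omega(x)=\frac12\|x\|_2^2$. Under (1.2) alone, expected error $\varepsilon$ is reached with

$$O(1)\frac{\sigma^2D^2}{\varepsilon^2}+\tilde O\left(\frac{\sqrt n\,LD}{\varepsilon}+n\Big(\frac{\sigma D}{\varepsilon}\Big)^{4/3}\right)\tag{2.13}$$

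oracle calls. Take, for instance, $L=\sqrt n\,\sigma$ and $\sigma D/\varepsilon\ge n^2$. Then (2.13) is $O(1)\sigma^2D^2/\varepsilon^2$. Both (1.3) and the finite variance bound of [13] give at least of order $n$ times as many calls. So the improvement concerns the number of samples as well as the storage.

Suppose in addition that the noise is isotropic and sub-Gaussian, in the sense that $(\mathbb E|u^T\Delta|^q)^{1/q}\le O(1)\sigma\sqrt{q/n}\,\|u\|_2$ for all $u$ and $q\ge2$. With $q=2\Lambda$ we obtain

$$\epsilon_N\le O(1)\,D\left[\frac\sigma{\sqrt N}+\frac{(L+\sigma\sqrt\Lambda)\sqrt n\,\Lambda}{N}\right].$$

For this noise, [13] has a better dependence on $L$, obtained with a cutting plane method.

**Example 2.2** Let $X$ be the standard simplex with the $\ell_1$ norm and the entropy function, so that $D=\sqrt{\ln n}$. Let $\|\mathsf g\|_\infty\le L$ and $\|\Delta\|_\infty\le\sigma$. Then (2.2) holds with $\nu=2\sigma$ and $q=2\Lambda$, whence

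$$\epsilon_N\le O(1)\left[\sigma\sqrt{\frac{\ln n}{N}}+\frac{(L\sqrt{n\ln n}+n\sigma)\Lambda}{N}\right].$$

The bound (1.3) is of order $(L+\sigma)\sqrt{\ln n/N}$. Both methods take $O(n)$ operations per step.

## 3 Probabilities of large deviations

A confidence bound follows by the standard device of repeating the method and selecting a run by medians (cf. [15]). The selection must avoid reintroducing an error of order $LD/\sqrt N$. Fix $c\in X$ and estimate $f(y)-f(c)$ from fresh samples by

$$T(y)=\frac1N\sum_{j=1}^N\mathsf G\big(c+\tfrac jN(y-c),\xi_j\big)^T(y-c).$$

Given $\delta\in(0,\frac12)$, let $k=\lceil\ln(2/\delta)\rceil$, and let $l$ be the least odd integer with $l\ge8\ln(2k/\delta)$. Run Switching SA $k$ times independently. For each output $y$, compute the median of $l$ independent copies of $T(y)$. Let $\hat x$ be the output with the smallest median.

**Proposition 3.1** *Under the assumptions of Theorem 2.1,*

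$$\operatorname{Prob}\{f(\hat x)-f_*>4\epsilon_N\}\le\delta.$$

*The procedure makes $O(1)N\ln^2(2/\delta)$ oracle calls and stores $O(n+\ln(1/\delta))$ numbers.*

The proof is in the Appendix.

**Discussion.** As $\varepsilon\to0$, the resulting sample size is $O(1)\sigma^2D^2\varepsilon^{-2}\ln^2(2/\delta)$. This is the estimate [10, (2.46)] with $\sigma$ in place of $M_*$ and without the exponential moment condition imposed there. The bounds in [12, 18] depend better on $\delta$, but contain the term $L^2D^2/\varepsilon^2$.

## References

[1] Agarwal, A., Bartlett, P.L., Ravikumar, P. and Wainwright, M.J., Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization, *IEEE Trans. Inform. Theory*, **58** (2012).

[2] Alweiss, R., Liu, Y.P. and Sawhney, M., Discrepancy minimization via a self-balancing walk, *STOC* (2021).

[3] Bierkens, J., Fearnhead, P. and Roberts, G., The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data, *Ann. Statist.*, **47** (2019).

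[4] Blanchard, M., Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, *FOCS* (2024).

[5] Bouchard-Côté, A., Vollmer, S.J. and Doucet, A., The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method, *J. Amer. Statist. Assoc.*, **113** (2018).

[6] Duchi, J.C., Bartlett, P.L. and Wainwright, M.J., Randomized smoothing for stochastic optimization, *SIAM J. Optimization*, **22** (2012).

[7] Garg, A., Kothari, R., Netrapalli, P. and Sherif, S., No quantum speedup over gradient descent for non-smooth convex optimization, *ITCS* (2021).

[8] Gladin, E.L., Gasnikov, A.V. and Ermakova, E.S., Vaidya's method for convex stochastic optimization problems in small dimension, *Mat. Zametki*, **112**, 179–187 (2022).

[9] Gladin, E.L. and Zainullina, K.E., Ellipsoid method for convex stochastic optimization in small dimension, *Computer Research and Modeling*, **13**, 1137–1147 (2021).

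[10] Juditsky, A., Lan, G., Nemirovski, A. and Shapiro, A., Stochastic approximation approach to stochastic programming, preprint. Journal version: Robust stochastic approximation approach to stochastic programming, *SIAM J. Optimization*, **19**, 1574–1609 (2009). Formula numbers refer to the preprint.

[11] Lan, G., An optimal method for stochastic composite optimization, *Mathematical Programming*, **133** (2012).

[12] Liu, Z., Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: a refined analysis, *ICLR* (2026), arXiv:2512.23178.

[13] Marsden, A., O'Carroll, L., Sidford, A. and Zhang, C., Isotropic noise in stochastic and quantum convex optimization, *NeurIPS* (2025), arXiv:2510.20745.

[14] Neal, R.M., Annealed importance sampling, *Statistics and Computing*, **11** (2001).

[15] Nemirovski, A. and Yudin, D., *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

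[16] Nesterov, Yu. and Shikhman, V., Quasi-monotone subgradient methods for nonsmooth convex minimization, *J. Optim. Theory Appl.*, **165** (2015).

[17] Woodworth, B. and Srebro, N., Open problem: the oracle complexity of convex optimization with limited memory, *COLT* (2019).

[18] Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H. and Lin, Z., Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization, arXiv:2610.00260 (2026).

[19] Zhang, Q. and Cutkosky, A., Random scaling and momentum for non-smooth non-convex optimization, *ICML* (2024).

## 4 Appendix

If $\zeta$ is exponential with mean 1 and $\psi$ is bounded and measurable, Fubini's theorem gives

$$\mathbb E\int_0^\zeta\psi(\tau)\,d\tau=\int_0^\infty e^{-\tau}\psi(\tau)\,d\tau=\mathbb E\,\psi(\zeta).\tag{4.1}$$

**Proof of Lemma 2.1.** By (2.1),

$$U(p)\le U(0)+p^T(z(0)-\bar x)+\tfrac12\|p\|_*^2.$$

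Since $U(0)\le D^2$, $\mathbb Ep_1=0$ and $\|p_1\|_*\le D$, we get $\mathcal E_1\le\frac32D^2$.

Let $\mathbb E_\pm$ denote expectation given $s_t=(x,p)$ and $\chi_t=\pm1$.

*Averaging step.* Put $x(\tau)=z(p)+e^{-4\tau/t}(x-z(p))$, so that $x'(\tau)=\frac4t(z(p)-x(\tau))$. The restriction of $f$ to a segment is convex and Lipschitz. At almost every point it is differentiable, and there every subgradient of $f$ gives its derivative. Hence for almost all $\tau$,

$$\frac d{d\tau}\,\frac{\gamma t}4f(x(\tau))=\gamma\,\mathsf g(x(\tau))^T(z(p)-x(\tau))=\theta\,a(x(\tau),p).$$

By (4.1),

$$\frac{\gamma t}4\,\mathbb E_-[f(x_{t+1})-f(x)]=\theta\,\mathbb E_-[a(s_{t+1})].\tag{4.2}$$

*Subgradient step.* Write $\mathsf G=\mathsf G(x,\xi_t)=\mathsf g+\Delta$. As $\nabla U=z-\bar x$, applying (4.1) for fixed $\xi_t$ gives

$$\begin{aligned}\mathbb E_+[U(p_{t+1})-U(p)]&=-\gamma\,\mathbb E_+[\mathsf G^T(z(p_{t+1})-\bar x)]\\
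&=-\theta\,\mathbb E_+[a(s_{t+1})]-\gamma\,\mathsf g^T(x-\bar x)-\gamma\,\mathbb E_+[\Delta^T(z(p_{t+1})-\bar x)].\end{aligned}$$

The vector $\Delta$ is centered and independent of $\zeta_t$. So in the last term we may replace $\bar x$ by $z(p-\gamma\zeta_t\mathsf g)$. By (2.1), this point is within distance $\gamma\zeta_t\|\Delta\|_*$ of $z(p_{t+1})$. Also $\mathsf g^T(x-\bar x)\ge f(x)-f_*$. Therefore

$$\mathbb E_+[U(p_{t+1})-U(p)]\le-\theta\,\mathbb E_+[a(s_{t+1})]-\gamma(f(x)-f_*)+\gamma^2\sigma^2.\tag{4.3}$$

An averaging step leaves $U$ unchanged, and a subgradient step leaves $f$ unchanged. Weighting (4.2) and (4.3) by the probabilities (2.7), we obtain

$$\mathcal E_{t+1}\le\mathbb E\Big[\Big(\frac{\gamma t}4-\frac\gamma4\Big)(f(x_t)-f_*)+U(p_t)\Big]-\theta\,\mathbb E[\chi_ta(s_{t+1})]+\tfrac34\gamma^2\sigma^2,$$

which is (2.8). ∎

**Proof of Lemma 2.2.** Extend $b$ and $\mathsf G$ by zero for $x\notin X$. For fixed $t$, $\xi$ and sign $\chi$, define maps $\Phi_\tau$ of $\mathbb R^{2n}$ and numbers $J_\tau$, $\tau\in\mathbb R$, by

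$$\begin{array}{lll}\chi=+1:&\Phi_\tau(x,p)=(x,\ p-\gamma\tau\mathsf G(x,\xi)),&J_\tau=1,\\[2pt]
\chi=-1:&\Phi_\tau(x,p)=(z(p)+e^{-4\tau/t}(x-z(p)),\ p),&J_\tau=e^{-4n\tau/t}.\end{array}$$

In both cases $\Phi_\tau\circ\Phi_u=\Phi_{\tau+u}$. By Fubini's theorem, $\Phi_\tau$ multiplies Lebesgue measure by $J_\tau$. With $(\chi,\xi)=(\chi_t,\xi_t)$ we have $s_{t+1}=\Phi_{\zeta_t}s_t$. Define

$$Y_t=\frac{1+\chi_tb(s_t)}{1+\chi_t\bar a(s_t)}\;J_{\zeta_t}\exp\Big\{-\chi_t\int_0^{\zeta_t}b(\Phi_us_t)\,du\Big\}.$$

We claim that for every Borel $\psi\ge0$ vanishing outside $S$,

$$\int_S\mathbb E[Y_t\psi(s_{t+1})\mid s_t=s]\,ds\le\int_S\psi(s)\,ds.\tag{4.4}$$

By (2.7), the left hand side is the average, over $\xi$ and over a *uniform* sign $\chi$, of

$$\int_0^\infty\!\!\int_S(1+\chi b(s))\exp\Big\{-\int_0^\tau\big(1+\chi b(\Phi_us)\big)du\Big\}\psi(\Phi_\tau s)\,J_\tau\,ds\,d\tau.$$

Enlarge $S$ to $\mathbb R^{2n}$ and substitute $s'=\Phi_\tau s$. With $r_{s'}(u)=1+\chi b(\Phi_{-u}s')\in[\frac34,\frac54]$, the expression is at most

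$$\int\psi(s')\left[\int_0^\infty r_{s'}(\tau)\exp\Big\{-\int_0^\tau r_{s'}(u)\,du\Big\}d\tau\right]ds'.$$

The bracket equals 1, which proves (4.4).

Let $\rho_1$ be the density of $s_1$. Then $\mathbb E[\psi(s_1)/\rho_1(s_1)]\le\int_S\psi$. By (4.4), the Markov property and induction,

$$\mathbb E\Big[\frac{\psi(s_{N+1})}{\rho_1(s_1)}\prod_{t=1}^NY_t\Big]\le\int_S\psi.$$

Take for $\psi$ the probability density

$$\psi(x,p)=\frac{e^{-\|p\|_*/\lambda}}{\operatorname{vol}(X)\,\operatorname{vol}(B_*)\,n!\,\lambda^n},\qquad\lambda=\frac{3ND}{n},$$

where $B_*$ is the unit ball of $\|\cdot\|_*$. Jensen's inequality gives

$$\sum_{t=1}^N\mathbb E\ln Y_t\le\mathbb E\ln\frac{\rho_1(s_1)}{\psi(s_{N+1})}=\ln\frac{n!\,\lambda^n}{D^n}+\frac{\mathbb E\|p_{N+1}\|_*}{\lambda}\le n\ln(3N)+n.\tag{4.5}$$

Here we used $n!\le n^n$ and $\mathbb E\|p_{N+1}\|_*\le D+N\gamma(L+\sigma)\le3ND$.

It remains to bound the three parts of $\mathbb E\ln Y_t$ from below. First, $\ln u\le u-1$ yields, with $\bar a=\bar a(s_t)$ and $b=b(s_t)$,

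$$\sum_{\chi=\pm1}\frac{1+\chi\bar a}2\ln\frac{1+\chi\bar a}{1+\chi b}\le\frac{(\bar a-b)^2}{1-b^2}\le\frac{16}{15}(\bar a-b)^2.$$

Second, $\mathbb E\ln J_{\zeta_t}\ge-3n/t$ by (2.7). Third, by (4.1) the exponent in $Y_t$ has expectation $-\mathbb E[\chi_tb(s_{t+1})]$. Inserting these into (4.5) proves (2.9), because

$$3n(1+\ln N)+n\ln(3N)+n\le4n\ln(4N).\qquad∎$$

**Proof of Lemma 2.3.** The following properties are immediate from (2.10). We have $0<\varphi'\le1$, the function $\ln\varphi'$ is $m$-Lipschitz, and

$$\varphi'(u)\le m|\varphi(u)|+e^{-m/4},\qquad \varphi\big(\tfrac3{16}\big)\le\frac{e^{-m/16}}m\le\frac1{64N}.\tag{4.6}$$

All expectations in this proof are conditional on $s_t$. We write $a,\bar a,b$ for the values at $s_t$. Since $\mathbb E\chi_t=\bar a$,

$$\mathbb E[-\chi_t\varphi_{t+1}]=\mathbb E[\varphi_{t+1}-\varphi_t]-\bar a\varphi_t-\mathbb E\big[(1+\chi_t)(\varphi_{t+1}-\varphi_t)\big].\tag{4.7}$$

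*The last term of (4.7).* It involves subgradient steps only. Put $\kappa=\gamma^2L^2/\theta$, so that $m\kappa\le1/64$ by (2.3). On a subgradient step, (2.1) gives

$$|a(s_{t+1})-a|\le\frac{\gamma^2}{\theta}\,\zeta_tL\big(L+\|\Delta\|_*\big),\qquad\Delta=\Delta(x_t,\xi_t).$$

If $\|\Delta\|_*\le L$, the right hand side is at most $2\kappa\zeta_t$, and we use the Lipschitz property of $\ln\varphi'$. Otherwise it is at most $2\zeta_t\gamma^2\|\Delta\|_*^2/\theta$, and we use $\varphi'\le1$. In both cases

$$|\varphi_{t+1}-\varphi_t|\le2\kappa\,\varphi'(a)\,\zeta_te^{\zeta_t/32}+2\zeta_t\gamma^2\|\Delta\|_*^2/\theta.$$

Now $\mathbb E[\zeta_te^{\zeta_t/32}]=(32/31)^2\le\frac43$ and $\mathbb E[1+\chi_t]\le\frac32$. By independence and (4.6),

$$\mathbb E\big[(1+\chi_t)|\varphi_{t+1}-\varphi_t|\big]\le4\kappa\varphi'(a)+\frac{3\gamma^2\sigma^2}\theta\le\frac{|\varphi_t|}{16}+\frac1{64N}+\frac{3\gamma^2\sigma^2}\theta.\tag{4.8}$$

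*The bias of the coin.* We have $\bar a=\mathbb E\operatorname{clip}(a+\eta)$, where $\eta=\frac\gamma\theta\Delta(x_t,\xi_t')^T(z_t-x_t)$ is centered. Since $(u-1)_+\le u^q/4$ for $u\ge0$, relations (2.2) and (2.3) give

$$\beta:=\mathbb E\big(|\eta|-\tfrac14\big)_+\le\frac1{16}\Big(\frac{4\gamma\nu}\theta\Big)^q\le\frac1{64}\sqrt{\frac{n\Lambda}N}\le\frac1{64}.\tag{4.9}$$

We show that

$$\frac{16}{15}(\bar a-b)^2-\bar a\varphi_t+\frac{|\varphi_t|}{16}\le22\beta^2+\frac1{64N}.\tag{4.10}$$

Changing the signs of $a$ and $\eta$ if necessary, assume $a\ge0$. Then $\varphi_t\ge0$ and $0\le b\le\min\{a,\frac14\}$, so

$$b+\eta-\big(|\eta|-\tfrac14\big)_+\le\operatorname{clip}(b+\eta)\le\operatorname{clip}(a+\eta)\le a+\eta+\big(|\eta|-\tfrac14\big)_+.$$

Taking expectations gives $-\beta\le\bar a-b\le\varphi_t+\beta$. Also $\bar a-b\le\frac12$. We can therefore write $\bar a-b=d+d'$ with $0\le d\le\min\{\varphi_t,\frac12\}$ and $|d'|\le\beta$. Then

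$$\frac{16}{15}(d+d')^2\le\frac{16}{15}\Big(\frac{20}{19}d^2+20\beta^2\Big)\le\frac98d^2+22\beta^2\le\Big(d+\frac1{16}\Big)\varphi_t+22\beta^2,$$

while $\bar a\ge b+d-\frac1{64}$. Hence the left hand side of (4.10) is at most

$$22\beta^2+\Big(\frac9{64}-b\Big)\varphi_t.$$

If $a\ge\frac3{16}$, then $b\ge\frac3{16}-\varphi(\frac3{16})\ge\frac{11}{64}$, and the second term is nonpositive. If $a<\frac3{16}$, the second term is at most $\varphi_t\le\frac1{64N}$ by (4.6). This proves (4.10).

Finally, (4.9) and $n\Lambda\ge1$ imply $22\beta^2+\frac1{32N}\le\frac{n\Lambda}{16N}$. Combining (4.7), (4.8) and (4.10), and averaging over $s_t$, we obtain (2.11). ∎

**Proof of Proposition 3.1.** By Theorem 2.1 and Markov's inequality, a run has error above $e\,\epsilon_N$ with probability at most $1/e$. So with probability at least $1-\delta/2$, some output has error at most $e\,\epsilon_N$.

Condition on the outputs, and let $y$ be one of them. The function $u\mapsto\mathsf g(c+u(y-c))^T(y-c)$ is nondecreasing on $[0,1]$ and bounded by $3LD$ in absolute value. Its integral is $f(y)-f(c)$. Its Riemann sum $\mathbb ET(y)$ therefore differs from $f(y)-f(c)$ by at most $6LD/N$. The variance of $T(y)$ is at most $9\sigma^2D^2/N$. By Chebyshev's inequality, with probability at least $\frac34$,

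$$|T(y)-f(y)+f(c)|\le\frac{6LD}N+\frac{6\sigma D}{\sqrt N}\le\frac{\epsilon_N}2.$$

By Hoeffding's inequality, the median of $l$ copies violates this bound with probability at most $e^{-l/8}\le\delta/(2k)$. A union bound over the $k$ outputs shows that, with probability at least $1-\delta$,

$$f(\hat x)-f_*\le(e+1)\epsilon_N\le4\epsilon_N.$$

The number of oracle calls is at most $kN(2+l)$. If the runs are processed one after another, it suffices to store the current state, the point $c$, the best output so far and $O(l)$ scalars. ∎
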